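\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Ex}{\mathbf{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Second-Order Asymptotics of the Plug-In Entropy and Universal
  Estimation of the Excess Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  For an ergodic process and a long enough sample, the entropy of the
  empirical distribution of $k$-blocks approximates the block entropy
  $H(k)$ to within $o(k)$. We determine its error to within $o(1)$,
  almost surely and for all sample sizes $n\ge k^3$, whenever the
  excess entropy $E$, the mutual information between the past and the
  future, is finite. No mixing rate is assumed. The error is the sum
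  of a term linear in $k$ and of the bias known from independent
  sampling. It follows that the plug-in estimator of $2H(k)-H(2k)$
  converges almost surely to $E$, finite or not, for every stationary
  ergodic process over a finite alphabet $\X$, although no estimator
  recovers $H(k)$ itself with a bounded error. A deterministic sample
  size $n(k)\ge(2k)^3$ serves for all processes if and only if
  $n(k)/|\X|^{2k}\to\infty$, and a small entropy rate does not lower
  this exponent. The main tool is an almost sure Poisson law for block
  counts, which also holds for all weak Bernoulli processes.
\end{abstract}

\section{Results}
\label{secResults}

Two numbers are commonly read off the graph of the empirical block
entropy of a long sequence. Its slope is taken for the entropy rate
and its intercept for the excess entropy, also called effective
measure complexity or predictive information
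\cite{Grassberger86,Bialek01,Crutchfield03}. The first reading is
justified for all ergodic processes
\cite{OrnsteinWeiss90,Shields96,Debowski16}. The second one looks much
more fragile. The intercept is a difference of two quantities that
grow linearly with the block length, while ergodicity gives no rate of
convergence for either of them, cf.\ \cite{Shields93}. In this paper
we show that the second reading is also correct for all ergodic
processes.

Let $(X_i)_{i=-\infty}^{\infty}$ be a stationary ergodic process over
an alphabet $\X$ of finite size $m\ge2$. We write
$X_j^k=(X_i)_{j\le i\le k}$ and $p(w)=P(X_1^k=w)$ for $w\in\X^k$.
Logarithms are natural. The block entropy and the entropy rate are
\begin{align}
  H(k)=-\sum_{w\in\X^k}p(w)\log p(w),
  \qquad h=\lim_{k\to\infty}H(k)/k .
\end{align}
The two mutual informations
\begin{align}
  E(k)&=I(X_{-\infty}^0;X_1^k)=H(k)-kh,\\
  I(k)&=I(X_{-k+1}^0;X_1^k)=2H(k)-H(2k)
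\end{align}
increase to the same limit $E=I(X_{-\infty}^0;X_1^\infty)\in[0,\infty]$,
which is the excess entropy.

For $w\in\X^k$, we define the count and the plug-in estimators
\begin{align}
  N_n(w)&=\sum_{t=0}^{n-1}\ind\{X_{t+1}^{t+k}=w\},\\
  \hat H_n(k)&=-\sum_{w\in\X^k}\frac{N_n(w)}{n}\log\frac{N_n(w)}{n},\\
  \hat I_n(k)&=2\hat H_n(k)-\hat H_n(2k).
\end{align}
Let $D_n(k)$ be the number of $w\in\X^k$ with $N_n(w)>0$. We call $n$
the sample size, although $\hat H_n(k)$ reads $n+k-1$ symbols. The
blocks have to overlap for our purpose. For the alternating sequence,
all disjoint blocks of a given even length coincide, whereas
$E=\log2$.

D\k{e}bowski \cite{Debowski16}, who counted disjoint blocks, showed by
source coding that the plug-in entropy equals $kh+o(k)$ in probability
for $n\ge e^{k(h+\epsilon)}$ and that this fails for
$n\le e^{k(h-\epsilon)}$. Almost sure results of the same accuracy can
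be found in \cite{OrnsteinWeiss90} and \cite[Section II.3]{Shields96}.
He asked what happens at the critical sample size and whether $n$ can
be a stopping time. He also proposed to compare the plug-in estimator
with the length of a universal code at the level of sublinear terms.

Sharper results for processes with memory have relied on fast mixing,
see \cite{Chazottes11,Han18,Santana26}. The closest one is due to
Gabrielli, Galves, and Guiol \cite[Theorem 2.2]{Gabrielli03}. They
proved that $\hat H_n(k)-kh\to E$ in probability for chains of
infinite order that lose memory exponentially fast, if $k\to\infty$
and $\limsup k/\log n<1/(2\log m)$. Estimation of sums of mixing
coefficients from one path was studied in \cite{Khaleghi21}. Our first
result needs nothing beyond ergodicity.

\begin{theorem}
  \label{theoExcess}
  Let $(X_i)_{i=-\infty}^{\infty}$ be any stationary ergodic process
  over $\X$, with $E$ finite or infinite.
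  \begin{enumerate}
  \item[(a)] With probability one, we have
    \begin{align}
      \lim_{k\to\infty}\hat I_{n(k)}(k)=E
    \end{align}
    simultaneously for all sequences $n(k)\ge(2k)^3$ such that
    \begin{align}
      \label{GoodN}
      \lim_{k\to\infty}
      \frac{\min\{m^{2k},\,kD_{n(k)}(2k)\}}{n(k)}=0 .
    \end{align}
  \item[(b)] Let a code length $K$ satisfy
    $\sum_{w\in\X^n}e^{-K(w)}\le1$ for all $n$ and
    $K(X_1^n)/n\to h$ a.s. Then
    \begin{align}
      \label{Gap}
      \lim_{n\to\infty}\,\max_{k\le n^{1/3}}
      \Big[\hat H_n(k)-\frac kn K(X_1^n)\Big]=E\text{ a.s.}
    \end{align}
  \end{enumerate}
\end{theorem}

In part (a), we may take any $n(k)$ with $n(k)/m^{2k}\to\infty$. We
may also stop at the first $n\ge(2k)^3$ for which $k^2D_n(2k)\le n$.
Part (b) applies to every universal code, for instance to the
Lempel-Ziv code. It compares the random lower and upper entropy bounds
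of \cite{Debowski16}: the largest amount by which the lower bound
exceeds the rescaled upper bound tends to the excess entropy.

Theorem \ref{theoExcess} comes from an expansion of the plug-in
entropy that is valid above, at, and below the critical sample size.
Let $\Pi_\lambda$ denote a Poisson variable of mean $\lambda$ and put
\begin{align}
  b(\lambda)=\Ex\log\frac{1+\Pi_\lambda}{\lambda},
  \qquad
  \Delta_n(k)=\frac1n\sum_{t=0}^{n-1}b\big(np(X_{t+1}^{t+k})\big).
\end{align}
Since $\Ex(1+\Pi_\lambda)^{-1}=(1-e^{-\lambda})/\lambda$, the Jensen
inequality gives
\begin{align}
  \label{BoundsB}
  0<-\log(1-e^{-\lambda})\le b(\lambda)\le\log(1+1/\lambda).
\end{align}

\begin{theorem}
  \label{theoExpansion}
  Let $(X_i)_{i=-\infty}^{\infty}$ be stationary ergodic with
  $E<\infty$. Almost surely as $n\to\infty$, uniformly in
  $1\le k\le n^{1/3}$, we have
  \begin{align}
    \label{Expansion}
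    \hat H_n(k)-H(k)&=k\Big[-\frac1n\log p(X_1^n)-h\Big]
    -\Delta_n(k)+o(1),\\
    \label{Divergence}
    \sum_{w\in\X^k}\frac{N_n(w)}{n}\log\frac{N_n(w)}{np(w)}
    &=\Delta_n(k)+o(1).
  \end{align}
\end{theorem}

The mean of $\Delta_n(k)$ is exactly the amount by which the plug-in
estimator would underestimate $H(k)$ on average if the counts were
independent Poisson variables, cf.\ \cite{Paninski03}. The other term
in (\ref{Expansion}) is $k$ times the error of the
Shannon-McMillan-Breiman theorem. Being linear in $k$, it cancels in
$\hat I_n(k)$, however large it is.

The term $\Delta_n(k)$ appears because the block counts do behave like
Poisson variables. Recall that a process is weak Bernoulli if
\begin{align}
  \label{WB}
  \lim_{v\to\infty}\Ex\sup_A
  \big|P(X_{v+1}^\infty\in A|X_{-\infty}^0)-P(X_1^\infty\in A)\big|=0 .
\end{align}

\begin{theorem}
  \label{theoPoisson}
  Let a stationary ergodic process have $E<\infty$ or be weak
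  Bernoulli. For each $n$, let $F_n(r,w)$ be a nonrandom real function
  of an integer $r\ge0$ and a word $w$ such that
  $|F_n(r+1,w)-F_n(r,w)|\le1$. Then
  \begin{align}
    \label{Poisson}
    \lim_{n\to\infty}\,\max_{k\le n^{1/3}}\frac1n
    \Big|\sum_{w\in\X^k}
    \big[F_n(N_n(w),w)-\Ex F_n(\Pi_{np(w)},w)\big]\Big|=0\text{ a.s.}
  \end{align}
\end{theorem}

Marton and Shields \cite{MartonShields94} showed for weak Bernoulli
processes that $\sum_{w\in\X^k}|N_n(w)/n-p(w)|\to0$ a.s.\ if
$n\ge e^{k(h+\epsilon)}$. Take $F_n(r,w)=|r-np(w)|$ and note that
$e^{-\lambda}\le\Ex|\Pi_\lambda/\lambda-1|\le\min\{2,\lambda^{-1/2}\}$.
Then Theorem \ref{theoPoisson} turns their sufficient condition into
an exact one. For a nonrandom $n=n(k)\ge k^3$, this convergence holds
if and only if $np(X_1^k)\to\infty$ in probability. Pathwise Poisson
laws for word counts, in a point process form, are due to Peres and
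Weiss in the uniform IID case, see \cite{Alvarez23}, and were extended
to exponentially $\psi$-mixing processes in \cite{Alvarez24}.
Exponential laws for hitting times without a mixing rate were obtained
in \cite{Abadi11}.

Our last result marks the limits of Theorem \ref{theoExcess}.

\begin{theorem}
  \label{theoLimits}
  Let $\epsilon>0$.
  \begin{enumerate}
  \item[(a)] If $n(k)\ge(2k)^3$ is nonrandom and
    $\liminf_k n(k)/m^{2k}<\infty$, then for the uniform IID process
    $\hat I_{n(k)}(k)$ does not tend to $E=0$ in probability.
  \item[(b)] There is a stationary ergodic process with
    $h\le\epsilon$ and $E\le\epsilon$ such that, for every
    $c\in(1,m)$ and $n(k)=\lceil c^{2k}\rceil$, we have
    $\hat I_{n(k)}(k)\to\infty$ a.s.
  \item[(c)] For any estimators $\hat h_n=\hat h_n(X_1^n)$ and any
    positive numbers $\rho_n\to0$, there is a stationary ergodic
    process with $E\le\epsilon$ such that
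    $\limsup_n P(|\hat h_n-h|>\rho_n)\ge1/2$.
  \end{enumerate}
\end{theorem}

By part (a), the condition $n(k)/m^{2k}\to\infty$ cannot be relaxed.
By part (b), the sample size dictated by the entropy rate, which is
enough for the slope, is not enough for the intercept. Part (c) shows
that the cancellation of the linear term is essential. Indeed, take
any estimators of $H(k)$ based on increasing sample sizes $n(k)$,
divide them by $k$, and put $\rho_n=k^{-1/2}$ for
$n(k)\le n<n(k+1)$. We find that their error is unbounded in
probability for some process with $E\le\epsilon$, no matter how fast
$n(k)$ grows.

We leave two problems open:
\begin{enumerate}
\item Does Theorem \ref{theoExcess}(a) have an almost sure analogue
  for disjoint blocks if the process is mixing?
\item For $E=\infty$, we prove only that the estimators diverge. For
  which processes, and for which $n(k)$, do we have
  $\hat I_{n(k)}(k)/I(k)\to1$?
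\end{enumerate}

Sections \ref{secExcess}--\ref{secLimits} prove the four theorems in
turn. Theorem \ref{theoExcess} is deduced from Theorem
\ref{theoExpansion}, which is deduced from Theorem \ref{theoPoisson}.
The two lemmas of Section \ref{secExcess} depend on none of the
theorems.

\section{Proof of Theorem \ref{theoExcess}}
\label{secExcess}

Let $T$ be the shift and let $\F_t$ be generated by $X_{-\infty}^t$.
When $k$ is clear, we write $B_t=X_{t+1}^{t+k}$. Unmarked sums over
$t$ and $w$ run over $0\le t<n$ and $w\in\X^k$. Words of probability
zero almost surely never occur. Consider the pointwise mutual
information
\begin{align}
  \iota_k=\log\frac{P(X_1^k|\F_0)}{p(X_1^k)},
  \qquad \iota^*=\sup_k|\iota_k|,
\end{align}
where the conditional probability is evaluated at the observed block.
We have $\Ex\iota_k=E(k)$. The first lemma combines two classical
arguments, cf.\ \cite{Barron85,Breiman57}.

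\begin{lemma}
  \label{lemDom}
  If $E<\infty$ then $\Ex\iota^*<\infty$ and
  \begin{align}
    \label{Uniform}
    \lim_{n\to\infty}\sup_k
    \Big|\frac1n\sum_t\iota_k\circ T^t-E(k)\Big|=0\text{ a.s.}
  \end{align}
\end{lemma}
\begin{IEEEproof}
  The sequence $e^{-\iota_k}$ is a nonnegative supermartingale for
  $(\F_k)_{k\ge0}$, starting at $1$. Hence $\iota_k$ has an almost
  sure limit $\iota\in(-\infty,\infty]$ and
  $P(\inf_k\iota_k<-u)\le e^{-u}$. In particular $\Ex\iota_k^-\le1$,
  so $\Ex\iota^+\le E+1$ by the Fatou lemma. Let $\tau$ be the first
  $k$ with $\iota_k>u$. On $\{\tau<\infty\}$ we have
  $\Ex(e^{-\iota}|\F_\tau)\le e^{-u}$ and thus
  $P(\iota\le u-1|\F_\tau)\le1/e$. Therefore
  $P(\sup_k\iota_k>u)\le2P(\iota>u-1)$. Integrating both tail bounds
  gives $\Ex\iota^*<\infty$.

  Now $\omega_j=\sup_{k\ge j}|\iota_k-\iota_j|$ satisfies
  $\Ex\omega_j\to0$ by dominated convergence. The ergodic theorem for
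  $\iota_1,\dots,\iota_j$ and $\omega_j$ bounds the upper limit in
  (\ref{Uniform}) by $2\Ex\omega_j$, for every $j$.
\end{IEEEproof}

The second lemma says that the gains from betting on the next block at
the odds given by $p$ are uniformly integrable along the sample path.

\begin{lemma}
  \label{lemBet}
  Let $E<\infty$. For all $n$, $k\le n^{1/3}$, and $0\le t<n$, let
  $\phi_t=\phi_{n,k,t}$ be a nonnegative $\F_t$-measurable function on
  $\X^k$ with $\sum_wp(w)\phi_t(w)\le2$. Then almost surely, for all
  integers $L\ge1$,
  \begin{align}
    \limsup_{n\to\infty}\max_{k\le n^{1/3}}
    \frac1n\sum_t\big(\log\phi_t(B_t)-2L\big)^+
    \le\eta(L):=\Ex(\iota^*-L)^++2e^{-L}.
  \end{align}
  Moreover, $\eta(L)\to0$ as $L\to\infty$.
\end{lemma}
\begin{IEEEproof}
  Put $Y_t=\phi_t(B_t)\exp(-\iota_k\circ T^t)$ and
  $Z_t=(\log Y_t-L)^+$. We have $\Ex(Y_t|\F_t)\le2$ and
  $e^{Z_t}\le1+e^{-L}Y_t$, so $\Ex(e^{Z_t}|\F_t)\le\exp(2e^{-L})$. The
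  variable $Z_t$ is $\F_{t+k}$-measurable. Hence, for each residue
  class $C$ modulo $k$ in $\{0,\dots,n-1\}$, the exponential of
  $\sum_{t\in C}(Z_t-2e^{-L})$ has mean at most $1$. This sum therefore
  exceeds $2\log n$ with probability at most $n^{-2}$. There are at
  most $n^{2/3}$ pairs $(k,C)$. By the Borel-Cantelli lemma, almost
  surely for large $n$ and all $k\le n^{1/3}$,
  \begin{align}
    \sum_tZ_t\le2e^{-L}n+2k\log n .
  \end{align}
  It remains to note that
  $(\log\phi_t(B_t)-2L)^+\le Z_t+(\iota^*\circ T^t-L)^+$ and to use
  Lemma \ref{lemDom} and the ergodic theorem.
\end{IEEEproof}

We would like to bet according to the counts $N_t$, but they are not
$\F_t$-measurable because the blocks overlap. We get around this with
an observation familiar from the theory of recurrence times
\cite{Kontoyiannis98}. For $w\in\X^k$, let $M_t(w)$ be the number of
$s\in\{0,\dots,t-1\}$ such that $w$ is a prefix of the concatenation
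$X_{s+1}^tw$. For each $s$, exactly one $w$ qualifies. It consists of
the first $k$ symbols of the periodic sequence
$X_{s+1}^tX_{s+1}^t\cdots$, and it equals $B_s$ if $s\le t-k$. Thus
$M_t$ is $\F_t$-measurable and, for $t<n$,
\begin{align}
  \label{Counts}
  M_t(B_t)=N_t(B_t),\qquad\sum_wM_t(w)=t,\qquad|A_t|\le D_n(k)+k,
\end{align}
where $A_t=\{w:M_t(w)>0\}$.

We turn to part (a), beginning with the lower bound. Given the sample,
draw $t$ uniformly from $\{0,\dots,n-1\}$ and let $U$ and $V$ be the
two halves of $X_{t+1}^{t+2k}$. Then $H(U)=\hat H_n(k)$ and
$H(U,V)=\hat H_n(2k)$. The law of $V$ arises from that of $U$ by
moving at most $k$ atoms of mass $1/n$, and each move changes the
entropy by at most $(1+\log n)/n$. Hence $\hat I_n(k)=I(U;V)+o(1)$ for
$n\ge(2k)^3$. For $j\le k$, the quantity $I(U;V)$ is at least the
mutual information between the last $j$ symbols of $U$ and the first
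$j$ symbols of $V$. Their joint law is within $k/n$ in total variation
of $N_n/n$ on $\X^{2j}$, which tends to $p$ by the ergodic theorem.
Thus $\liminf_k\hat I_{n(k)}(k)\ge I(j)$ for all $j$, and so the lower
limit is at least $E$. This settles the case $E=\infty$.

For $E<\infty$, Theorem \ref{theoExpansion} gives
\begin{align}
  \label{ExpansionI}
  \hat I_n(k)=I(k)+\Delta_n(2k)-2\Delta_n(k)+o(1)
  \le E+\Delta_n(2k)+o(1).
\end{align}
So it suffices to show that, outside one null set, $\Delta_n(k)\to0$
whenever $n\to\infty$, $k\le n^{1/3}$, and
$\min\{m^k,kD_n(k)\}/n\to0$. In the spirit of the block code of
\cite{Debowski16}, we mix the uniform weights on all words with the
uniform weights on the current dictionary:
\begin{align}
  q_t(w)=m^{-k}+\frac{\ind\{w\in A_t\}}{\max\{1,|A_t|\}},
  \qquad\phi_t(w)=\frac{q_t(w)}{p(w)},
\end{align}
with $\phi_t(w)=0$ if $p(w)=0$. Lemma \ref{lemBet} applies to these
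$\phi_t$. By (\ref{BoundsB}),
\begin{align}
  b(np(B_t))\le\log\Big(1+\frac{e^{2L}}{nq_t(B_t)}\Big)
  +\big(\log\phi_t(B_t)-2L\big)^+ .
\end{align}
We always have $1/q_t(B_t)\le m^k$. By (\ref{Counts}), we also have
$1/q_t(B_t)\le D_n(k)+k$, except at the $D_n(k)$ times at which a
block occurs for the first time. Hence the average of the first term
over $t$ is at most
\begin{align}
  \min\Big\{\frac{e^{2L}m^k}{n},\;
  \frac{e^{2L}(D_n(k)+k)+D_n(k)(2L+1+k\log m)}{n}\Big\},
\end{align}
which tends to $0$. Thus $\limsup\Delta_n(k)\le\eta(L)$ for every $L$,
and part (a) follows. None of the null sets depends on the sequence
$n(k)$.

In part (b), the bracket in (\ref{Gap}) tends to $E(k)$ for each fixed
$k$, so the lower limit is at least $E$. The Kraft and Markov
inequalities give $P(K(X_1^n)+\log p(X_1^n)\le-2\log n)\le n^{-2}$.
Hence $K(X_1^n)>-\log p(X_1^n)-2\log n$ for large $n$, almost surely.
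If $E<\infty$, then by (\ref{Expansion}) the bracket is at most
$E(k)-\Delta_n(k)+o(1)\le E+o(1)$, uniformly in $k\le n^{1/3}$.

\section{Proof of Theorem \ref{theoExpansion}}
\label{secExpansion}

Denote the left-hand side of (\ref{Divergence}) by $R_n(k)$. Then
\begin{align}
  \label{Split}
  \hat H_n(k)=-\frac1n\sum_t\log p(B_t)-R_n(k).
\end{align}
Put $g_s=-\log P(X_s|\F_{s-1})\ge0$. By the chain rule,
\begin{align}
  \label{Chain}
  -\log p(B_t)=\iota_k\circ T^t+\sum_{s=t+1}^{t+k}g_s .
\end{align}
Since $P(g_s>u)\le me^{-u}$, we have
$\max_{1\le s\le2n}g_s=O(\log n)$ a.s. Therefore
\begin{align}
  \sum_t\sum_{s=t+1}^{t+k}g_s=k\sum_{s=1}^ng_s+O(k^2\log n)
  =-k\log p(X_1^n)-k\iota_n+O(k^2\log n).
\end{align}
As $|\iota_n|\le\iota^*<\infty$, Lemma \ref{lemDom} yields
\begin{align}
  -\frac1n\sum_t\log p(B_t)=-\frac kn\log p(X_1^n)+H(k)-kh+o(1)
\end{align}
uniformly in $k\le n^{1/3}$. In view of (\ref{Split}), statement
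(\ref{Expansion}) will follow from (\ref{Divergence}).

To prove (\ref{Divergence}), put $\lambda_w=np(w)$ and
$a(\lambda)=\Ex\log(1+\Pi_\lambda)=b(\lambda)+\log\lambda$. By
(\ref{BoundsB}) and since $a\ge0$,
\begin{align}
  \label{BoundsA}
  (\log\lambda)^+\le a(\lambda)\le\log(1+\lambda)
  \le(\log\lambda)^++\log2 .
\end{align}
We have
\begin{align}
  R_n(k)-\Delta_n(k)=\frac1n\sum_w\Phi(N_n(w),\lambda_w),
  \qquad\Phi(r,\lambda)=r\log r-ra(\lambda).
\end{align}
The identity $\Ex\Pi_\lambda\log\Pi_\lambda=\lambda a(\lambda)$ shows
that $\Ex\Phi(\Pi_\lambda,\lambda)=0$. Theorem \ref{theoPoisson} would
end the proof if $\Phi$ had bounded increments, so we truncate them.

By (\ref{BoundsA}), the increment $\Phi(r+1,\lambda)-\Phi(r,\lambda)$
differs by less than $2$ from
\begin{align}
  \ell(r,\lambda)=\log\frac{1+r}{1+\lambda}.
\end{align}
For an integer $L\ge1$, let $\Phi_L$ vanish at $r=0$ and have the
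increments of $\Phi$ clipped to $[-2L-2,2L+2]$. Then
\begin{align}
  \label{Clip}
  |\Phi(N,\lambda)-\Phi_L(N,\lambda)|
  \le\sum_{r=0}^{\infty}\big(-\ell(r,\lambda)-2L\big)^+
  +\sum_{r=0}^{N-1}\big(\ell(r,\lambda)-2L\big)^+ .
\end{align}
With $x=(1+\lambda)e^{-2L}$, the first sum equals
$\max_{j\ge0}\log(x^j/j!)\le x$, and it vanishes for $\lambda\le1$.
Hence it is at most $2\lambda e^{-2L}$. For $N=\Pi_\lambda$, the mean
of the second sum is at most
$e^{-2L}\Ex\Pi_\lambda^2/(1+\lambda)=\lambda e^{-2L}$. Since
$\sum_w\lambda_w=n$, we obtain
\begin{align}
  \label{ClipPoisson}
  \frac1n\Big|\sum_w\Ex\Phi_L(\Pi_{\lambda_w},\lambda_w)\Big|
  \le3e^{-2L}.
\end{align}

For $N=N_n(w)$, we index the terms of the second sum by the successive
occurrences of $w$. By (\ref{Counts}),
\begin{align}
  \label{ClipSample}
  \sum_w\sum_{r=0}^{N_n(w)-1}\big(\ell(r,\lambda_w)-2L\big)^+
  =\sum_t\big(\log\phi_t(B_t)-2L\big)^+,
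  \qquad\phi_t(w)=\frac{1+M_t(w)}{1+np(w)} .
\end{align}
These $\phi_t$ satisfy $\sum_wp(w)\phi_t(w)\le1+t/n\le2$, so Lemma
\ref{lemBet} applies. Finally, we use Theorem \ref{theoPoisson} with
$F_n(r,w)=\Phi_L(r,np(w))/(2L+2)$. Together with
(\ref{Clip})--(\ref{ClipSample}), it gives
\begin{align}
  \limsup_{n\to\infty}\max_{k\le n^{1/3}}|R_n(k)-\Delta_n(k)|
  \le\eta(L)+5e^{-2L}\text{ a.s.}
\end{align}
Letting $L\to\infty$ proves (\ref{Divergence}).

\section{Proof of Theorem \ref{theoPoisson}}
\label{secPoisson}

We replace Poisson arrivals with the actual blocks one at a time, as
in the Lindeberg method. The resulting errors are of two kinds. Some
are martingales, which concentrate fast enough for a union bound over
$k$. The others are bounded by ergodic averages of functions that do
not depend on $k$ or $n$, so they need no rate.

Let $\mu$ be the law of $X_1^\infty$. For an integer $G\ge1$, put
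\begin{align}
  \beta_G=\sup_A\Big|\frac1G\sum_{v=0}^{G-1}
  P(X_{v+1}^\infty\in A|\F_0)-\mu(A)\Big| .
\end{align}
First we show that
\begin{align}
  \label{Cesaro}
  \lim_{G\to\infty}\Ex\beta_G=0 .
\end{align}
For a weak Bernoulli process, this follows from (\ref{WB}). Suppose
that $E<\infty$ and let $\nu$ be the conditional law of $X_1^\infty$
given $\F_0$. The part of $\nu$ singular to $\mu$ is carried by the
set on which the likelihood ratios $e^{\iota_k}$ tend to infinity. By
Lemma \ref{lemDom}, for almost every past this part vanishes, so $\nu$
has a density $f\in L^1(\mu)$. The conditional law of $X_{v+1}^\infty$
has the density $\mathcal{L}^vf$, where $\mathcal{L}$ is the transfer
operator of the one-sided shift. This operator preserves integrals and
is a contraction of $L^1(\mu)$ and of $L^2(\mu)$. On $L^2(\mu)$ it is
the adjoint of the shift isometry, so by ergodicity it fixes only the
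constants. The mean ergodic theorem and the density of $L^2(\mu)$ in
$L^1(\mu)$ give $G^{-1}\sum_{v<G}\mathcal{L}^vf\to1$ in $L^1(\mu)$.
Hence $\beta_G\to0$ a.s., which implies (\ref{Cesaro}).

Next we dispose of the easy cases. Denote the sum in (\ref{Poisson})
by $S_n(k)$. We have
\begin{align}
  \label{Crude}
  |S_n(k)|\le\sum_w\Big(|N_n(w)-np(w)|+\sqrt{np(w)}\Big),
\end{align}
which is $o(n)$ a.s.\ for each fixed $k$. If $h=0$ then the past
determines the future, and (\ref{Cesaro}) forces $\mu$ to have an
atom. An ergodic process with an atom is periodic, say of period $d$.
Then, for every $k$, at most $d$ words have positive probability and
$|N_n(w)-np(w)|\le d$. So (\ref{Crude}) proves the theorem in this
case.

From now on, let $h>0$. Let $\delta_k$ be the largest total
probability of at most $2k$ words of length $k$. By the
Shannon-McMillan theorem,
\begin{align}
  \label{Delta}
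  \delta_k\le2ke^{-kh/2}+P\big(p(X_1^k)>e^{-kh/2}\big)\to0 .
\end{align}
Say that there is a short return at length $k$ if
$X_1^k=X_{1-s}^{k-s}$ for some $1\le s\le2k$. Given $\F_0$, at most
$2k$ values of $X_1^k$ produce a short return. So the probability of a
short return with $P(X_1^k|\F_0)\le k^{-3}$ is at most $2k^{-2}$. On
the other hand, $-k^{-1}\log P(X_1^k|\F_0)\to h>0$ a.s.\ by the
ergodic theorem. Let $V_j$ be the event that there is a short return
at some length $k\ge j$. By the Borel-Cantelli lemma,
\begin{align}
  \label{Short}
  \lim_{j\to\infty}P(V_j)=0 .
\end{align}

Now fix $G$ and $j\ge G$, and consider $j\le k\le n^{1/3}$. Define
\begin{align}
  u_t(r,w)&=\Ex F_n\big(r+\Pi_{(n-t)p(w)},w\big), &&0\le t\le n,\\
  d_t(r,w)&=u_{t+1}(r+1,w)-u_{t+1}(r,w), &&0\le t<n.
\end{align}
We have $|d_t|\le1$ and $u_t(r,w)=\Ex u_{t+1}(r+\Pi_{p(w)},w)$. For
every integer $i\ge0$,
\begin{align}
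  |u_{t+1}(r+i,w)-u_{t+1}(r,w)-i\,d_t(r,w)|\le2(i-1)^+\le i(i-1).
\end{align}
Substituting $i=\Pi_{p(w)}$ and taking the mean gives
\begin{align}
  \label{Step}
  |u_t(r,w)-u_{t+1}(r,w)-p(w)d_t(r,w)|\le p(w)^2 .
\end{align}
Similarly, $d_t(r,w)=\Ex d_{t+1}(r+\Pi_{p(w)},w)$ for $t<n-1$, whence
\begin{align}
  \label{Slow}
  |d_t(r,w)-d_{t+1}(r,w)|\le2p(w)\le2\delta_k .
\end{align}
The sum $S_n(k)$ telescopes as
\begin{align}
  S_n(k)=\sum_t\sum_w\big[u_{t+1}(N_{t+1}(w),w)-u_t(N_t(w),w)\big].
\end{align}
At step $t$, only the count of $B_t$ changes. Put
$\psi_t(w)=d_t(N_t(w),w)$. By (\ref{Step}) and
$\sum_wp(w)^2\le\delta_k$,
\begin{align}
  \label{Telescope}
  \Big|S_n(k)-\sum_t\Big[\psi_t(B_t)-\sum_wp(w)\psi_t(w)\Big]\Big|
  \le n\delta_k .
\end{align}

We now freeze the counts at an earlier time. With $N_s=0$ for
$s\le0$, the function
\begin{align}
  \chi_s(w)=d_s(N_{s-k}(w),w)
\end{align}
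is $\F_s$-measurable. Let $t=s+v<n$, where $s\ge0$ and $0\le v<G$. The
counts $N_t(w)$ and $N_{s-k}(w)$ agree unless $w$ is one of
$B_{t-2k},\dots,B_{t-1}$. For all other $w$, inequality (\ref{Slow})
gives $|\psi_t(w)-\chi_s(w)|\le2G\delta_k$. Therefore
\begin{align}
  |\psi_t(B_t)-\chi_s(B_t)|&\le2G\delta_k+2\cdot\ind_{V_j}\circ T^t,\\
  \sum_wp(w)|\psi_t(w)-\chi_s(w)|&\le2G\delta_k+2\delta_k .
\end{align}
We insert these bounds into (\ref{Telescope}) for each $v$, discard
$G-1$ boundary terms, and average over $v$. In terms of
\begin{align}
  W_s=\frac1G\sum_{v=0}^{G-1}\chi_s(B_{s+v})-\sum_wp(w)\chi_s(w),
\end{align}
the result is
\begin{align}
  \label{Frozen}
  |S_n(k)|\le\Big|\sum_{s=0}^{n-G}W_s\Big|
  +2\sum_t\ind_{V_j}\circ T^t+(4G+3)n\delta_k+2G .
\end{align}

Since $\chi_s$ is $\F_s$-measurable and $|\chi_s|\le1$, we have
\begin{align}
  \label{Drift}
  |\Ex(W_s|\F_s)|\le2\beta_G\circ T^s .
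\end{align}
The variables $W_s-\Ex(W_s|\F_s)$ are bounded by $2$ in absolute value
and are $\F_{s+2k}$-measurable. Along each residue class modulo $2k$
they are martingale differences, and a class has at most $n/k$
members. By the Azuma inequality, the sum over a class exceeds
$5\sqrt{(n/k)\log n}$ in absolute value with probability at most
$2n^{-3}$. There are at most $2n^{2/3}$ choices of $k$ and a class.
Hence, almost surely for large $n$ and all $j\le k\le n^{1/3}$,
\begin{align}
  \label{Azuma}
  \Big|\sum_{s=0}^{n-G}\big[W_s-\Ex(W_s|\F_s)\big]\Big|
  \le10\sqrt{kn\log n}=o(n).
\end{align}

Combining (\ref{Frozen})--(\ref{Azuma}) with the ergodic theorem for
$\beta_G$ and $\ind_{V_j}$, and using (\ref{Crude}) for $k<j$, we
obtain
\begin{align}
  \limsup_{n\to\infty}\max_{k\le n^{1/3}}\frac{|S_n(k)|}{n}
  \le2\Ex\beta_G+2P(V_j)+(4G+3)\sup_{k\ge j}\delta_k\text{ a.s.}
\end{align}
We let $j\to\infty$ and then $G\to\infty$. By (\ref{Cesaro}),
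(\ref{Delta}), and (\ref{Short}), this proves (\ref{Poisson}).

\section{Proof of Theorem \ref{theoLimits}}
\label{secLimits}

For part (a), we apply (\ref{ExpansionI}) to the uniform IID process.
With $n=n(k)$, almost surely
\begin{align}
  \hat I_n(k)&=b(nm^{-2k})-2b(nm^{-k})+o(1)\nonumber\\
  &=\log n+a(nm^{-2k})-2a(nm^{-k})+o(1).
\end{align}
Choose a subsequence on which $nm^{-2k}\le C$ and $nm^{-k}$ has a
limit in $[0,\infty]$. If this limit is infinite, the first line and
(\ref{BoundsB}) show that the lower limit along the subsequence is at
least $-\log(1-e^{-C})>0$. If it is finite, the second line tends to
infinity by (\ref{BoundsA}).

For part (b), fix a letter $0\in\X$ and a small $\theta>0$. Let
$(Q_t)$ be the stationary Markov chain on $\{0,1,2,\dots\}$ that moves
from $i\ge1$ to $i-1$, jumps from $0$ to $i\ge1$ with probability
$\theta i^{-5/2}$, and otherwise stays at $0$. Let $X_t=0$ if $Q_t=0$,
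and let $X_t$ be an independent uniform letter otherwise. Thus a jump
to $i$ produces a burst of $i$ uniform letters. The chain is
irreducible, aperiodic, and positive recurrent, with
$P(Q_0=i)=O(\theta i^{-3/2})$ for $i\ge1$. So $(X_t)$ is ergodic. Its
past and future are conditionally independent given $Q_0$, whence
$E\le H(Q_0)$. Both $H(Q_0)$ and $H(1)\ge h$ tend to $0$ with
$\theta$. We fix $\theta$ so that both are at most $\epsilon$.

Let $n=\lceil c^{2k}\rceil$, $\Lambda=\log n$, and
$x_t=-\log p(X_{t+1}^{t+k})$. By (\ref{Divergence}), (\ref{Split}),
and (\ref{BoundsA}), almost surely
\begin{align}
  \hat H_n(k)=\frac1n\sum_t\min\{x_t,\Lambda\}+O(1),
\end{align}
and likewise for blocks of length $2k$. By (\ref{Chain}), the quantity
$-\log p(X_{t+1}^{t+2k})$ differs from $x_t+x_{t+k}$ by at most
$2\iota^*\circ T^t+\iota^*\circ T^{t+k}$, whose average over $t$ is
$O(1)$. Since also $k\Lambda/n\to0$, we get
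\begin{align}
  \label{SumJ}
  \hat I_n(k)=\frac1n\sum_tJ(x_t,x_{t+k})+O(1),
\end{align}
where
\begin{align}
  J(x,y)=\min\{x,\Lambda\}+\min\{y,\Lambda\}-\min\{x+y,\Lambda\}\ge0 .
\end{align}
Fix $\alpha\in(\log c,\log m)$ and call the block $X_{t+1}^{t+2k}$
good if $x_t\ge\alpha k$ and $x_{t+k}\ge\alpha k$. Below,
$c_1,c_2,\dots$ are positive constants and $k$ is large. A good block
has $J(x_t,x_{t+k})\ge\min\{2\alpha k-\Lambda,\Lambda\}\ge c_1k$. Fewer
than $e^{\alpha k}$ words of length $k$ have probability above
$e^{-\alpha k}$. So a block of $2k$ independent uniform letters is good
with probability at least $1/2$.

The visits of $(Q_t)$ to $0$ after time $0$ cut the process into IID
cycles of finite mean length. Almost surely for large $n$, the first
$\lfloor c_2n\rfloor$ cycles end before time $n$. Give a cycle the
score $0$ unless it contains a burst of length at least $3k$. In the
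latter case, let its score be the number of good blocks among those
starting at the first $k$ positions of the burst. The scores are IID,
lie in $[0,k]$, and have mean at least $c_3k\cdot k^{-3/2}$. Since $n$
grows exponentially in $k$, the Hoeffding inequality and the
Borel-Cantelli lemma show that eventually at least $c_4nk^{-1/2}$ of
the $n$ blocks are good. By (\ref{SumJ}), we obtain
$\hat I_n(k)\ge c_1c_4\sqrt k-O(1)\to\infty$ a.s.

For part (c), we use the usual random choice of a counterexample, cf.\
\cite{Antos01}. Let $(Y_t^{(j)})$, $j\ge1$, be independent stationary
Markov chains on $\{0,1\}$ with positive transition probabilities and
$P(Y_t^{(j)}=1)=\theta_j=\theta2^{-j}$. For a binary sequence
$\sigma=(\sigma_j)_{j\ge1}$, let $X_t$ be an independent uniform letter
if $\sigma_jY_t^{(j)}=1$ for some $j$, and let $X_t=0$ otherwise. This
process is a factor of a product of mixing processes, so it is
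ergodic. Denote its entropy rate by $h(\sigma)$. For small $\theta$,
whatever $\sigma$ and the transition probabilities are, we have
$E\le\sum_jH(Y_0^{(j)})\le\epsilon$ and
$h(\sigma)\le H(1)\le\frac12\log m$.

Suppose that $\sigma$ and $\sigma'$ differ only in that $\sigma_j=0$
and $\sigma_j'=1$. Given the $j$-th chain, the process for $\sigma'$
arises from the process for $\sigma$ by overwriting with fresh uniform
letters the positions at which $Y_t^{(j)}=1$. By the chain rule, any
$r$ coordinates of the process for $\sigma$ have joint entropy at
least $rh(\sigma)$. Therefore
\begin{align}
  \label{Separation}
  h(\sigma')\ge\theta_j\log m+(1-\theta_j)h(\sigma)
  \ge h(\sigma)+\tfrac12\theta_j\log m .
\end{align}
Choose increasing $n_j$ with $\rho_{n_j}<\frac14\theta_j\log m$. Then
make the $j$-th chain so slow that it vanishes at all times
$1,\dots,n_j$ with probability at least $1-2\theta_j$. The laws of
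$X_1^{n_j}$ for $\sigma$ and $\sigma'$ are now within $2\theta_j$ in
total variation. Let $e_j(\sigma)$ be the probability, under the
process for $\sigma$, that $|\hat h_{n_j}-h(\sigma)|>\rho_{n_j}$. By
(\ref{Separation}), we have $e_j(\sigma)+e_j(\sigma')\ge1-2\theta_j$.
If $\sigma$ is drawn by fair coin tossing, the mean of $e_j(\sigma)$
is thus at least $1/2-\theta_j$. By the Fatou lemma applied to
$1-e_j$, the mean of $\limsup_je_j(\sigma)$ is at least $1/2$. Hence
some $\sigma$ has the required property.

\end{document}
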